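# How Deep Can a Pruned Network Be? Depth–Width Laws at Constant Fan-in

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradients of a dense ReLU network at initialization are governed by the ratio of its depth $L$ to its width $n$. Their norm is asymptotically log-normal, with a variance that does not depend on the weight distribution. Pruned networks are commonly rescaled to have the same second moments as dense ones. However, when a bounded number of weights per neuron survives, existing bounds only place the usable depth somewhere between a constant and $n$. We determine this depth, and the limit law of the gradient norm, for every mean fan-in $k>0$. For randomly pruned Gaussian weights there are five regimes, with depth scales $\log n$, $\log^2 n$, $n^{\alpha(k)-1}$, $n/\log n$ and $n$. The transitions occur at $k\approx4.149$ and $k=6$, and between them the limit is not log-normal. We also prove that magnitude pruning keeps the depth linear in the width for all $k>2$, below which the network disconnects.

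## 1 Introduction

Initialization schemes are designed so that signals and gradients neither vanish nor explode (He et al., 2015). At infinite width, this means choosing the weight variance on the Edge of Chaos (EOC) (Schoenholz et al., 2017). At finite width, the EOC only controls an expectation, and fluctuations accumulate with depth. For ReLU networks, Hanin (2018) showed that they are governed by $L/n$. Hanin and Nica (2020) proved that the squared gradient norm is asymptotically log-normal with log-variance $5L/n$, for a large class of weight distributions. Kogler et al. (2026) give large-depth limit theorems for dense leaky ReLU networks.

Pruning at initialization damages signal propagation (Lee et al., 2020). The usual remedy is to rescale the surviving weights. Hayou et al. (2021) showed, in the mean-field approximation, that this returns the network to the EOC; see also Evci et al. (2022). This leaves open how deep the rescaled network can be at a given width. The dense theory does not answer the question. With $k$ weights per neuron, the entries of the weight matrices have kurtosis of order $n/k$, and the bounds of Hanin (2018) on the normalized fourth moment of the gradient become $e^{cL/n}$ from below and $e^{CL/k}$ from above.

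The closest earlier work is in statistical physics. Cook and Derrida (1990) related products of large sparse random matrices to directed polymers on a tree, and predicted a phase transition for the Lyapunov exponent. Tree models are rigorously understood (Kahane and Peyrière, 1976; Biggins, 1977; Derrida et al., 1993), and our two thresholds are the $L^1$ and $L^2$ thresholds of the associated tree. A tree has no width, however, so it gives no depth–width law. Finite size is treated by Comets et al. (2019) for polymers on the complete graph. Analogous time scales appear for fronts with a cutoff (Brunet and Derrida, 1997) and for populations with heavy-tailed offspring (Schweinsberg, 2003).

**Table 1.** Depth–width laws for Gaussian weights with mean fan-in $k$. Here $\gamma$ is Euler's constant, and $\beta$ is the log-variance per unit of depth scale.

| Pruning | Fan-in | Depth scale | Limit of the squared gradient norm |
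|---|---|---|---|
| Random | $k<e^{2-\gamma}\approx4.149$ | $\log n$ | cutoff from 1 to 0 |
| Random | $k=e^{2-\gamma}$ | $\log^2n$ | deterministic decay |
| Random | $e^{2-\gamma}<k<6$ | $n^{\alpha-1}$, $1<\alpha<2$ | random, not log-normal |
| Random | $k=6$ | $n/\log n$ | log-normal, $\beta\approx20.2$ |
| Random | $k>6$ | $n$ | log-normal, $\beta=\frac{5k+6}{k-6}$ |
| Magnitude | $k>2$ | $n$ | log-normal, $\beta=\frac{5k+2}{k-2}$ |
| None (Hanin and Nica) | $n$ | $n$ | log-normal, $\beta=5$ |

Table 1 summarizes our answer. We prove the following.

- For random pruning with rescaling, we find the depth scale and the limit law for every $k>0$ and every symmetric weight density with finite moments.
- Above the first threshold, no other choice of the layer variances increases the order of the depth scale.
- Magnitude pruning gives linear depth for every $k>2$. For $2<k<e^{2-\gamma}$, this is exponentially deeper than random pruning.

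All proofs are in the Appendix. They use no mean-field or gradient independence approximation.

## 2 Random Pruning and the Depth of the Rescaled Network

### 2.1 Setup and notations

Fix $k>0$. For an input $h^0=x\in\mathbb R^n$, the pruned and rescaled network is
$$
y^l=\sqrt{2/k}\,(\delta^l\circ\Omega^l)\,h^{l-1}+B^l,\qquad h^l=\max(y^l,0),\qquad 1\le l\le L. \tag{1}
$$
Here $\circ$ is the entrywise product, and all the following variables are independent.

- **Masks.** The entries of $\delta^l\in\{0,1\}^{n\times n}$ are Bernoulli$(k/n)$.
- **Weights.** The entries of $\Omega^l$ are copies of a symmetric variable $\omega$ with variance 1 and finite moments of all orders.
- **Biases.** The entries of $B^l$ are iid, symmetric and without atoms.

Let $J_l=\partial h^l/\partial x$. For a deterministic direction $u\ne0$, we study
$$
Z_l=\|J_lu\|^2/\|u\|^2 .
$$
For $u=x$, this also has the law of $\|h^l\|^2/\|x\|^2$ in the network without biases (Appendix Lemma 1). The factor $\sqrt{2/k}$ is the EOC rescaling, and it gives $\mathbb EZ_l=1$ for all $l$. All limits are taken as $n\to\infty$, with $L,x,u$ depending on $n$.

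**Definition 1 (Depth scale).** A sequence $\Lambda_n$ is a depth scale if $Z_L\to1$ in probability whenever $L/\Lambda_n\to0$, and $Z_L\to0$ in probability whenever $L/\Lambda_n\to\infty$.

Let $b$ be a Bernoulli$(1/2)$ variable independent of $\omega$, and put
$$
\xi=2b\omega^2,\qquad \rho(p)=k^{1-p}\,\mathbb E\xi^p,\qquad k_1=e^{\mathbb E[\xi\log\xi]},\qquad k_2=\mathbb E\xi^2 .
$$
By Jensen's inequality, $2\le k_1\le k_2$. The function $\rho$ is log-convex, with $\rho(1)=1$, $\rho'(1)=\log(k_1/k)$ and $\rho(2)=k_2/k$. So for $k_1<k\le k_2$ there is a unique $\alpha\in(1,2]$ with $\rho(\alpha)=1$, and $\rho'(\alpha)>0$. For Gaussian weights, $k_1=e^{2-\gamma}$ and $k_2=6$.

### 2.2 Polynomial depth above the first threshold

**Theorem 1 (Depth–width law for $k>k_1$).** Assume $\|u\|_\infty/\|u\|\to0$. If $k\le k_2$, assume also that $\omega$ has a density. In each case below, $\Lambda_n$ is a depth scale, and the stated convergence in law holds when $L/\Lambda_n\to\tau\in(0,\infty)$.

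1. If $k>k_2$, then $\Lambda_n=n$ and $\log Z_L\Rightarrow\mathcal N(-\beta\tau/2,\beta\tau)$, with $\beta=\dfrac{5k+k_2}{k-k_2}$.
2. If $k=k_2$, then $\Lambda_n=n/\log n$ and the same limit holds with $\beta=6/\rho'(2)$.
3. If $k_1<k<k_2$, then $\Lambda_n=n^{\alpha-1}$ and $Z_L\Rightarrow\mathcal Z_\tau$, where $\mathcal Z_\tau>0$ is determined by
$$
\mathbb E\,\mathcal Z_\tau^\theta=\exp\Big(-\kappa\tau\,\frac{\theta\,\Gamma(\alpha-\theta)}{\Gamma(1-\theta)}\Big),\qquad0<\theta<1. \tag{2}
$$
The constant $\kappa\in(0,\infty)$ is given in (10).

As $k\to\infty$, the constant $\beta$ tends to the dense value 5. For Gaussian weights, $k=12$ gives $\beta=11$ and $k=8$ gives $\beta=23$. At $k=6$ we have $\beta=6/(8/3-\gamma-\log6)$, and at $k=5$ the depth scale is about $n^{0.45}$.

Moment criteria do not detect these scales. For $k<k_2$, inequality (3) below gives $\mathbb EZ_L^2\ge(k_2/k)^L/n$. Thus in case 3 the fourth moment of the gradient explodes at logarithmic depth, although $Z_L\to1$ up to polynomial depth.

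The difficulty in the proof is that a few neurons occasionally carry a fixed fraction of the gradient, and these episodes produce the limit in case 3. We avoid analyzing them by attaching an independent infinite tree to every neuron of the current layer. The total mass of this extended network is unaffected in law when paths branch. Its drift comes from paths that merge, and this can be computed from typical neurons alone. Tree limits are used in a related way by Berestycki et al. (2013) for branching Brownian motion.

Multiplying the weights of each layer by a deterministic gain multiplies $Z_L$, in law, by a constant. The next result shows that this cannot repair the network.

**Proposition 1 (No gain extends the depth scale).** In the setting of Theorem 1, let $L/\Lambda_n\to\infty$. For all constants $g_n>0$ and every $A>1$,
$$
\mathbb P(A^{-1}\le g_nZ_L\le A)\to0 .
$$

### 2.3 Logarithmic depth at and below the first threshold

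Let $M>0$ have the law given by $\mathbb Eg(M)=\mathbb E[\xi\,g(\xi/k)]$. Put $v=\mathbb E\log M=\log(k_1/k)$ and $\sigma^2=\operatorname{Var}(\log M)$. For Gaussian weights, $\sigma^2=\pi^2/2-4$.

**Theorem 2 (Depth–width law for $k\le k_1$).** Assume that $\omega$ has a density and that $n\|u\|_\infty^2/\|u\|^2\le(\log n)^{O(1)}$.

1. If $k<k_1$, then $\log n$ is a depth scale. For $L=v^{-1}\log n+(\tau+o(1))\sqrt{\log n}$ with $\tau\in\mathbb R$,
$$
Z_L\to\Phi(-\tau v^{3/2}/\sigma)\quad\text{in probability},
$$
where $\Phi$ is the standard normal distribution function.
2. If $k=k_1$, then $\log^2n$ is a depth scale. For $L/\log^2n\to\tau\in(0,\infty)$,
$$
Z_L\to\mathbb P\big(\sup\nolimits_{t\le\tau}|\mathsf B_t|\le1/\sigma\big)\quad\text{in probability},
$$
where $\mathsf B$ is a standard Brownian motion.

These limits are deterministic and smaller than $\mathbb EZ_L=1$. The missing expectation is carried by sequences of large weights that are too rare to occur in a network of width $n$.

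## 3 Magnitude Pruning Preserves Linear Depth

The thresholds $k_1$ and $k_2$ depend on the weight distribution, and both equal 2 when $\omega=\pm1$. The largest entries of a Gaussian matrix have nearly equal magnitudes, so magnitude pruning approaches this case.

Start from standard Gaussian entries $G$ and keep those with $|G|>t_n$, where $\mathbb P(|G|>t_n)=k/n$. Following the rescaling of Hayou et al. (2021), normalize by the second moment of the masked weights. The result has the law of (1), with $\omega$ replaced by a variable $\omega_n$ distributed as $G/\mathbb E[G^2\mid|G|>t_n]^{1/2}$ given $|G|>t_n$.

**Theorem 3 (Magnitude pruning reaches the connectivity threshold).**

1. Let $k>2$ and $\|u\|_\infty/\|u\|\to0$. Under magnitude pruning, $n$ is a depth scale. If $L/n\to\tau\in(0,\infty)$, then
$$
\log Z_L\Rightarrow\mathcal N(-\beta\tau/2,\beta\tau),\qquad\beta=\frac{5k+2}{k-2}.
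$$
2. Let $k<2$. For any symmetric weight distribution, $\mathbb P(Z_L\ne0)\le n(k/2)^L$.

For example, at $k=4$, random and magnitude pruning produce masks with the same law and weight matrices with the same second moments. The first loses its gradient at depth of order $\log n$, and the second at depth of order $n$. Consequently, $O(L^2)$ weights suffice to keep the gradient of a depth-$L$ network of order one, whereas a dense network of constant width across layers needs order $L^3$.

## 4 Conclusion

We have determined the depth–width law of randomly pruned, rescaled ReLU networks at every constant mean fan-in. The ratio $L/n$ remains the relevant parameter exactly when $k>k_2$. Unlike in dense networks, the weight distribution matters, and it can change the depth scale exponentially. Our results concern one input at initialization and make no claim about training. For $2<k\le k_1$, we have not determined how much depth a variance above the EOC could recover.

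## A Preliminary results

We normalize $\|u\|^2=n$ and take $n\ge\max(2k,3)$. Constants $C,c>0$ depend only on $k$ and the law of $\omega$ unless stated otherwise. Distinct auxiliary random variables in a formula are independent.

### A.1 Reduction to a Markov chain

Let $X^l_i=(J_lu)_i^2$. For $X\in[0,\infty)^n$, define
$$
Z(X)=\frac1n\sum_jX_j,\qquad\mu(X)=\frac1n\max_jX_j,\qquad T=\sum_j\delta_j\omega_j\sqrt{X_j},
$$
where the $\delta_j$ are Bernoulli$(k/n)$ and the $\omega_j$ are copies of $\omega$. The next lemma uses the sign symmetry argument of Hanin (2018).

**Appendix Lemma 1.** $(X^l)$ is a Markov chain. Given the current state $X$, the coordinates of the next state $X'$ are iid copies of $2bT^2/k$. The squared activations of the network without biases follow the same chain.

*Proof.* Condition on the earlier layers and let $s=\sqrt{2/k}\,(\delta^l\circ\Omega^l)J_{l-1}u$. Then $X^l_i=s_i^2\mathbf 1\{y_i^l>0\}$, and the pairs $(s_i,y^l_i)$ are iid. Flipping the signs of row $i$ and of its bias preserves their law and negates $(s_i,y_i^l)$. Since $y_i^l\ne0$ almost surely, the indicator is a fair coin independent of $s_i^2$. By the symmetry of each weight, $s_i^2$ has the law of $2T^2/k$. Without biases, $y_i^l$ is symmetric, so $\max(y_i^l,0)^2$ has the law of $b(y_i^l)^2$. ∎

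Thus $Z_l=Z(X^l)$ is a nonnegative martingale with mean 1. Expanding $\mathbb ET^4$ gives
$$
\frac{k_2}{kn}\sum_jX_j^2\le\mathbb E(X_1')^2\le6Z^2+\frac{k_2}{kn}\sum_jX_j^2,\qquad\operatorname{Var}Z(X')\le CZ\mu(X). \tag{3}
$$
Note that $\mathbb E\sqrt{Z_l}$ is nonincreasing in $l$, and $\mathbb E(\sqrt{Z_l}-1)^2=2-2\mathbb E\sqrt{Z_l}$. In each theorem, the half-moment of the limit tends to 1 and to 0 at the two ends of the range of $\tau$. The claims about depth scales therefore follow from the limit laws.

### A.2 The tree variable

Assume $k>k_1$ and fix $p\in(1,3/2]$ with $\rho(p)<1$. We use the following case of Goldie (1991, Theorem 4.1).

*Let $M>0$, $Y\ge0$ and $r>0$. Suppose that $\log M$ is nonarithmetic, $\mathbb EM^r=1$, $\mathbb E[M^r\log_+M]<\infty$ and $\mathbb EY^r<\infty$. If $R\ge0$ is independent of $(M,Y)$ and $R\overset d=Y+MR$, then*
$$
\lim_{y\to\infty}y^r\,\mathbb P(R>y)=\frac{\mathbb E[(Y+MR)^r-(MR)^r]}{r\,\mathbb E[M^r\log M]} .
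$$

**Appendix Lemma 2.** There is a variable $W\ge0$ with $\mathbb EW=1$ and $\mathbb EW^p<\infty$ such that
$$
W\overset d=\sum_{i=1}^N\frac{\xi_i}{k}W_i,\qquad N\sim\text{Poisson}(k). \tag{4}
$$
Let $\eta=2bG^2W$ with $G\sim\mathcal N(0,1)$.

1. If $k>k_2$, then $\mathbb EW^2=k/(k-k_2)$ and $\mathbb E\eta^2=6k/(k-k_2)$.
2. If $k\le k_2$ and $\omega$ has a density, then $\mathbb P(\eta>y)\sim c_\eta y^{-\alpha}$ with $c_\eta\in(0,\infty)$. For $k=k_2$, we have $c_\eta=3/\rho'(2)$.

*Proof.* Put iid weights $\xi/k$ on the edges of a Poisson$(k)$ Galton–Watson tree. Let $W^{(d)}$ be the sum, over generation $d$, of the products of weights from the root. This is a martingale with mean 1. A Poisson$(k)$ sum $\Sigma$ of copies of $Y\ge0$ satisfies
$$
\mathbb E[\Sigma\,g(\Sigma)]=k\,\mathbb E[Y\,g(Y+\Sigma)].
$$
Taking $g(y)=y^{p-1}$, which is subadditive and concave, gives $\mathbb E(W^{(d+1)})^p\le\rho(p)\mathbb E(W^{(d)})^p+1$. So the martingale converges in $L^p$, and its limit satisfies (4). With exponent 2 the recursion is an equality, which proves claim 1.

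For claim 2, let $\hat W$ be the size-biased version of $W$. The same identity gives $\hat W\overset d=W+M\hat W$. Since $\mathbb EM^r=\rho(1+r)$, Goldie's theorem applies with $r=\alpha-1\le1$. Hence $\mathbb P(\hat W>y)\sim C_*y^{1-\alpha}$ with $C_*\in(0,\infty)$, and $C_*=1/\rho'(2)$ when $\alpha=2$. It follows that
$$
\mathbb P(W>y)=\mathbb E[\hat W^{-1};\hat W>y]\sim C_*(1-1/\alpha)y^{-\alpha}.
$$
Dominated convergence gives $c_\eta=C_*(1-1/\alpha)\,\mathbb E(2bG^2)^\alpha$, and $\mathbb E(2bG^2)^2=6$. ∎

Let $w(s)=-\log\mathbb Ee^{-sW}$. By (4),
$$
w(s)=k\,\mathbb E[1-e^{-s\xi W/k}]=k\,\mathbb E[1-e^{-w(s\xi/k)}]. \tag{5}
$$
So $w$ is increasing, concave, 1-Lipschitz and bounded by $k$. Since $e^{-y}-1+y\le y^p$ for $y\ge0$,
$$
w(s)\ge w(1)\min(s,1),\qquad0\le s-w(s)\le Cs^p. \tag{6}
$$

### A.3 The characteristic function of one neuron

For a state $X$ and $t\ge0$, put $H(X)=n^{-1}\sum_jX_j^p$ and
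$$
a_j(t)=\frac kn\,\mathbb E\Big[1-\cos\big(\omega\sqrt{2tX_j/k}\big)\Big],\qquad V_X=\sum_ja_j,\qquad\Pi_X=\prod_j(1-a_j).
$$
Then $\Pi_X(t)=\mathbb E\cos(\sqrt{2t/k}\,T)$ and $0\le a_j(t)\le\min(2k,tX_j)/n\le1$. Also $Z^p\le H$ and $\mu^p\le n^{1-p}H$.

Let $Q_X=\Pi_X-1+V_X$. From $1-V_X\le\Pi_X\le e^{-V_X}$ and $e^{-a}-(1-a)\le a^2/2$, we obtain
$$
0\le Q_X\le\tfrac12V_X^2,\qquad0\le e^{-V_X(t)}-\Pi_X(t)\le\tfrac12\sum_ja_j^2\le\min\big(2k^2/n,\ t^2Z\mu\big). \tag{7}
$$
From $0\le y^2/2-(1-\cos y)\le|y|^{2p}$, we obtain
$$
0\le tZ-V_X(t)\le Ct^pH. \tag{8}
$$
Finally, $V_X\le2k$, and differentiating in $t$ shows that $V_X$ is $Z$-Lipschitz.

## B Proofs for Section 2: Random Pruning

In B.1–B.4 we assume $k>k_1$, and that $\omega$ has a density if $k\le k_2$. Let $\ell_n=\lceil\log^2n\rceil$, so that $\ell_n=o(\Lambda_n)$.

### B.1 Typical layers are in equilibrium

Define
$$
d(X)=\int_0^\infty|V_X(t)-w(tZ(X))|\,e^{-t}\,dt .
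$$
The second part of the next proof is a weighted Fourier contraction, as used for kinetic equations by Bassetti et al. (2011).

**Appendix Lemma 3.** For any initial states with $Z_0=1$ and any sequence $l=l_n\ge\ell_n$, the variables $H(X^l)$ are tight and $d(X^l)\to0$ in probability.

*Proof.* Let $r=2p\in(2,3]$. For real $y,z$,
$$
\tfrac12(|y+z|^r+|y-z|^r)\le|y|^r+|z|^r+3|y|^{r-2}z^2 .
$$
Indeed, the second derivative in $z$ of the left side is at most $r(r-1)(|y|^{r-2}+|z|^{r-2})$, and we integrate twice. Adding the symmetric summands of $T$ one at a time, and using Jensen's inequality for the power $r-2$, gives
$$
\mathbb E|T|^{2p}\le k\,\mathbb E|\omega|^{2p}H+3(kZ)^p .
$$
Therefore $\mathbb EH(X')\le\rho(p)H(X)+5Z(X)^p$. Since $H(X^0)\le n^{p-1}$, induction gives
$$
\mathbb E\Big[H(X^l);\ \max_{s<l}Z_s\le K\Big]\le\rho(p)^ln^{p-1}+\frac{5K^p}{1-\rho(p)} .
$$
The excluded event has probability at most $1/K$ by Doob's inequality. Hence $H(X^{l-i})$ is tight for every fixed $i$. By (3), it follows that $Z_l-Z_{l-m}\to0$ in probability for every fixed $m$.

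Given $X$, the variable $V_{X'}(t)$ is an average of $n$ iid terms in $[0,2k]$, with mean $k\,\mathbb E[1-\Pi_X(t\xi/k)]$. By (7), it is within $C/\sqrt n$ in $L^1$ of $k\,\mathbb E[1-e^{-V_X(t\xi/k)}]$. Fix $m$ and define
$$
e_i(t)=\mathbb E\big[\,|V_{X^{l-m+i}}(t)-w(tZ_{l-m})|\ \big|\ X^{l-m}\big].
$$
Comparison with (5) gives $e_{i+1}(t)\le k\,\mathbb E_\xi\,e_i(t\xi/k)+C/\sqrt n$. By (6) and (8), $e_0(t)\le Ct^pH(X^{l-m})$. Thus
$$
e_m(t)\le C\rho(p)^mt^pH(X^{l-m})+C_m/\sqrt n .
$$
The tightness bound above is, as $n\to\infty$, uniform in $m$. Letting $n\to\infty$ and then $m\to\infty$, we get $V_{X^l}(t)-w(tZ_l)\to0$ in probability for each $t$. Bounded convergence gives $\mathbb E\,d(X^l)\to0$. ∎

### B.2 The drift of the extended network

For $\lambda>0$, let
$$
S=\sum_jw(\lambda X_j/n),\qquad F_\lambda(X)=e^{-S}=\mathbb E\exp\Big(-\frac\lambda n\sum_jX_jW_j\Big),
$$
and put $\Delta_\lambda(X)=\mathbb EF_\lambda(X')-F_\lambda(X)$. By (6),
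$$
0\le\lambda Z-S\le C\lambda^pZ\mu^{p-1}. \tag{9}
$$
If $k\ge k_2$, set $a=2$ and $\kappa=\beta/2$, with $\beta$ as in Theorem 1. If $k<k_2$, set $a=\alpha$ and
$$
\kappa=\alpha c_\eta\int_0^\infty q(w(y))\,y^{-\alpha-1}\,dy,\qquad q(y)=e^{-y}-1+y . \tag{10}
$$
This is positive and finite because $0<q(w(y))\le C\min(1,y^2)$.

**Appendix Lemma 4.**

1. For all $X$ and $\lambda$, we have $\Lambda_n|\Delta_\lambda(X)|\le C\min(\lambda Z,1)$.
2. Let $X=X^{(n)}$ be deterministic states with $H(X)$ bounded and $d(X)\to0$. For each fixed $\lambda$,
$$
\Lambda_n\Delta_\lambda(X)-\kappa(\lambda Z)^ae^{-\lambda Z}\to0 .
$$

*Proof.* We first derive an exact formula. Integrating out the Gaussian variable in $\eta$, and using (5) for the second identity, gives
$$
\mathbb E\,\Pi_X(\lambda\eta/n)=\mathbb Ee^{-\lambda WX_1'/n},\qquad\mathbb E\,V_X(\lambda\eta/n)=S/n .
$$
The coordinates of $X'$ are iid, so
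$$
\Delta_\lambda(X)=\Big(1-\frac{S-D}{n}\Big)^n-e^{-S},\qquad D=n\,\mathbb E\,Q_X(\lambda\eta/n)\ge0. \tag{11}
$$

*Claim 1.* Let $y=S-D=n\,\mathbb E[1-\Pi_X(\lambda\eta/n)]$. Since $1-\Pi_X\ge1-e^{-V_X}\ge cV_X$, we have $cS\le y\le\min(S,n)$. The inequality $0\le e^{-y}-(1-y/n)^n\le y^2e^{-y}/n$ then gives
$$
|\Delta_\lambda(X)|\le(D+S^2/n)\,e^{-cS}.
$$
By the bound on $a_j$ and (6),
$$
V_X(\lambda\eta/n)\le\frac{2k+\eta}{n}\sum_j\min(1,\lambda X_j/n)\le C(1+\eta)\frac Sn .
$$
So (7) gives $D\le Cn\,\varepsilon(S/n)$, where $\varepsilon(r)=\mathbb E\min(1,(1+\eta)^2r^2)$. By Appendix Lemma 2,
$$
\varepsilon(r)\le\begin{cases}Cr^2,&k>k_2,\\ Cr^2(1+\log_+(1/r)),&k=k_2,\\ Cr^\alpha,&k<k_2.\end{cases}
$$
In each case $D+S^2/n\le C(S+S^2)/\Lambda_n$. Since $S\le\lambda Z$, the claim follows.

*Claim 2.* Passing to a subsequence, assume $Z\to z$. Constants may now depend on $\lambda$ and on the bound for $H$. We have $\mu\to0$, so $S\to\lambda z$ by (9). Since $D=O(1/\Lambda_n)$, expanding (11) gives
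$$
\Delta_\lambda(X)=e^{-\lambda z}\Big(D-\frac{(\lambda z)^2}{2n}\Big)+o(1/\Lambda_n). \tag{12}
$$
By (7), (8) and $|q(y)-y^2/2|\le y^3/6$,
$$
Q_X(t)\le C\min(1,t^2),\qquad\Big|\frac{Q_X(t)}{t^2}-\frac{Z^2}{2}\Big|\le C(t^{p-1}+\mu)\quad(0<t\le1). \tag{13}
$$

*Case $k>k_2$.* By (13) and dominated convergence, $nD\to(\lambda z)^2\mathbb E\eta^2/2$. Since $\mathbb E\eta^2-1=\beta$, (12) gives the claim.

*Case $k=k_2$.* Fix $t_0\in(0,1)$. The event $\lambda\eta/n>t_0$ contributes $O_{t_0}(1/n)$ to $D$. On its complement we use (13) and
$$
\mathbb E[\eta^2;\eta\le t_0n/\lambda]\sim2c_\eta\log n .
$$
Letting $n\to\infty$ and then $t_0\to0$ gives $\Lambda_nD\to c_\eta(\lambda z)^2$. Here $c_\eta=\beta/2$, and the term of order $1/n$ in (12) is negligible.

*Case $k<k_2$.* The functions $V_X$ are uniformly Lipschitz and $d(X)\to0$. With (7), this gives $Q_X(t)\to q(w(zt))$ locally uniformly. On each interval $[\epsilon,1/\epsilon]$, the measures $n^\alpha\mathbb P(\eta/n\in dy)$ converge weakly to $\alpha c_\eta y^{-\alpha-1}dy$. By the first bound in (13), the complement of this interval contributes at most $C(\epsilon^{2-\alpha}+\epsilon^\alpha)$ to $n^{\alpha-1}D$. Hence
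$$
n^{\alpha-1}D\to\alpha c_\eta\int_0^\infty q(w(\lambda zy))\,y^{-\alpha-1}dy=\kappa(\lambda z)^\alpha .
$$
The term of order $1/n$ in (12) is again negligible. ∎

### B.3 Proof of Theorem 1

Fix $\theta\in(0,1)$ and let $c_\theta=\theta/\Gamma(1-\theta)$, so that $z^\theta=c_\theta\int_0^\infty(1-e^{-\lambda z})\lambda^{-1-\theta}d\lambda$. For now, allow arbitrary initial states with $Z_0=1$. Define
$$
f_l=\mathbb E\Big(\frac1n\sum_jX_j^lW_j\Big)^\theta=c_\theta\int_0^\infty\mathbb E[1-F_\lambda(X^l)]\,\lambda^{-1-\theta}d\lambda .
$$
Then
$$
f_{l+1}-f_l=-c_\theta\int_0^\infty\mathbb E\Delta_\lambda(X^l)\,\lambda^{-1-\theta}d\lambda .
$$
Appendix Lemma 4 and $\mathbb EZ_l=1$ give $\Lambda_n\mathbb E|\Delta_\lambda(X^l)|\le C\min(\lambda,1)$. So $|f_{l+1}-f_l|\le C_\theta/\Lambda_n$, and $f_{\ell_n}=f_0+o(1)$.

Take any sequence $l=l_n\ge\ell_n$ and fix $\lambda$. By Appendix Lemmas 3 and 4 and by (9), both
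$$
\Lambda_n\Delta_\lambda(X^l)-\kappa(\lambda Z_l)^ae^{-\lambda Z_l}\qquad\text{and}\qquad F_\lambda(X^l)-e^{-\lambda Z_l}
$$
tend to 0 in probability. Both are bounded in absolute value by $C\min(\lambda Z_l,1)$. We may therefore take expectations and integrate against $\lambda^{-1-\theta}d\lambda$. Put $\Psi=\kappa c_\theta\Gamma(a-\theta)$. As the sequence $l_n$ was arbitrary, we obtain, uniformly in $l\ge\ell_n$,
$$
f_l=\mathbb EZ_l^\theta+o(1),\qquad f_{l+1}=(1-\Psi/\Lambda_n)f_l+o(1/\Lambda_n). \tag{14}
$$
Iterating up to $L\sim\tau\Lambda_n$ gives $\mathbb EZ_L^\theta=f_0e^{-\tau\Psi}+o(1)$. The assumption on $u$ says that $\mu(X^0)\to0$, so $f_0\to1$ by (9). Thus
$$
\mathbb EZ_L^\theta\to\exp\Big(-\kappa\tau\,\frac{\theta\,\Gamma(a-\theta)}{\Gamma(1-\theta)}\Big),\qquad0<\theta<1. \tag{15}
$$

Since $\mathbb EZ_L=1$, the variables $Z_L$ are tight and $Z_L^\theta$ is uniformly integrable. Every subsequential limit therefore has the moments (15). Letting $\theta\to0$ shows that it has no atom at 0. The law of its logarithm is then determined by its moment generating function on $(0,1)$. So $Z_L$ converges in law to a positive variable $\mathcal Z_\tau$. For $a=\alpha<2$, this is (2). For $a=2$, the right side of (15) equals $\exp(-\beta\tau\theta(1-\theta)/2)$, which is the stated log-normal law. ∎

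### B.4 Proof of Proposition 1

Call a state *spread* if $Z>0$ and $\mu\le Z/\log n$. We claim that for some $c_0>0$ and all large $n$, every nonzero state leads to a spread state after $\ell_n$ steps with probability at least $c_0$.

By homogeneity, take any sequence of initial states with $Z_0=1$, and let $\theta=1/2$. Concavity gives $f_0\ge\mathbb E\sqrt W=:2c_1>0$. By (14), $\mathbb E\sqrt{Z_{\ell_n}}\ge2c_1-o(1)$. The Cauchy–Schwarz inequality then gives $\mathbb P(Z_{\ell_n}\ge c_1^2)\ge c_1^2-o(1)$. By Appendix Lemma 3, $\mu(X^{\ell_n})=O_{\mathbb P}(n^{1/p-1})$. The claim follows with $c_0=c_1^2/2$.

Fix positive integers $r$ and $\tau$. Starting from layer $L-\lceil\tau\Lambda_n\rceil$, inspect the chain $r$ times at intervals of $\ell_n$. Except with probability $(1-c_0)^r$, we find either the zero state, in which case $Z_L=0$, or a spread state.

From the first spread state, $(\tau+o(1))\Lambda_n$ layers remain. Theorem 1 holds along every sequence of spread states. By the Markov property, the remaining increment of $\log Z$ therefore converges in law to $\log\mathcal Z_\tau$, uniformly over that state. Hence
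$$
\limsup_n\mathbb P(A^{-1}\le g_nZ_L\le A)\le(1-c_0)^r+\sup_y\mathbb P\big(|\log\mathcal Z_\tau-y|\le1+\log A\big).
$$
By (15), $\log\mathcal Z_\tau$ is a sum of $\tau$ iid variables, which are nondegenerate because $\Psi$ is not linear in $\theta$. The concentration function of such a sum tends to 0 as $\tau\to\infty$. Letting $r,\tau\to\infty$ completes the proof. ∎

### B.5 Proof of Theorem 2

By Appendix Lemma 1, we may replace the ReLU gates with independent fair coins $b_i^l$. For a path $\pi=(\pi_0,\dots,\pi_L)$, define
$$
\zeta_l(\pi)=\sqrt{2/k}\;b^l_{\pi_l}\,\delta^l_{\pi_l\pi_{l-1}}\Omega^l_{\pi_l\pi_{l-1}},\qquad A(\pi)=u_{\pi_0}\prod_{l=1}^L\zeta_l(\pi).
$$
For $R>0$, call $\pi$ *$R$-good* if $\prod_{s<l\le t}\zeta_l^2\le e^R$ for all $0\le s\le t\le L$. Let $z^R_i$ be the sum of $A(\pi)$ over the $R$-good paths ending at $i$, and put $Z^R=\|z^R\|^2/n$. Without the restriction to good paths, this is $Z_L$.

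Goodness does not depend on the signs of the weights, so distinct paths contribute orthogonal terms. Moreover, $n\,\mathbb E[\zeta_l^2g(\zeta_l^2)]=\mathbb Eg(M)$. If $(U_l)$ is the random walk with steps distributed as $\log M$, then
$$
\mathbb EZ^R=P_L(R):=\mathbb P\Big(\max_{0\le s\le t\le L}(U_t-U_s)\le R\Big).
$$
Set $R_\pm=\log n\pm(\log n)^{1/4}$, and note that $L=O(\log^2n)$.

**Step 1: $P_L(R_\pm)$ converge to the claimed limit.** If $v>0$, the maximum exceeds $U_L$ by at most $-\min_sU_s+\max_t(U_t-U_L)$. Both terms are tight, by the positive drift and time reversal. The central limit theorem gives the limit in case 1.

If $v=0$, Donsker's theorem shows that the maximum divided by $\log n$ converges in law to $\sigma\sup_{s\le t\le\tau}(\mathsf B_t-\mathsf B_s)$. By Lévy's identity, this has the continuous law of $\sigma\sup_{t\le\tau}|\mathsf B_t|$, which gives case 2.

**Step 2: truncation does not change the limit.** Fix a neuron in layer $s$. The sum of $\prod_{s<l\le t}\zeta_l^2$ over all path segments from it to layer $t$ is a nonnegative martingale in $t$ with mean 1. By Doob's inequality and a union bound, all paths are $R_+$-good except with probability $nLe^{-R_+}\to0$. So $Z_L=Z^{R_+}$ with probability tending to 1. By orthogonality and Step 1,
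$$
n^{-1}\mathbb E\|z^{R_+}-z^{R_-}\|^2=P_L(R_+)-P_L(R_-)\to0 .
$$
Hence $\sqrt{Z_L}-\sqrt{Z^{R_-}}\to0$ in probability.

**Step 3: $Z^{R_-}$ concentrates.** Write $R=R_-$. As in Hanin (2018), expand $\mathbb E(Z^R)^2$ over quadruples of paths, where the first two share an endpoint and so do the last two. A term vanishes unless every edge is used an even number of times, and the remaining terms are nonnegative.

In a remaining term, each layer is either *merged*, with all four vertices equal, or *split* into two distinct pairs. The pairing is constant along a run of split layers. If no layer is merged, the quadruple consists of two vertex-disjoint doubled paths. By independence, these terms sum to at most $P_L(R)^2$.

Otherwise the merged layers form $r\ge1$ maximal intervals. There are at most $(L+1)^{2r}3^{r+1}$ choices of intervals and pairings. Fix one, and keep the goodness constraint only on the merged intervals. Summing over vertices, and using independence between layers, gives the following factors.

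- Layer 0, together with the prefactor $n^{-2}$, gives at most 1 if it is split and at most $\mu(X^0)$ if it is merged.
- A step into a split layer gives at most $n^2(\mathbb E\zeta^2)^2=1$.
- A step from a split layer into a merged layer gives $n\cdot\frac4{k^2}\cdot\frac12\cdot\frac{k^2}{n^2}=\frac2n$.
- The $m$ steps inside a merged interval give $n^m\,\mathbb E\big[\prod\zeta_l^4;\prod\zeta_l^2\le e^R\big]\le e^R$.

Let $\epsilon_n=\max(2/n,\mu(X^0))$, which is at most $(\log n)^{O(1)}/n$. Then
$$
\operatorname{Var}Z^{R_-}\le3\sum_{r\ge1}\big(3(L+1)^2\epsilon_ne^{R_-}\big)^r\to0 .
$$
Together with Steps 1 and 2, this proves the theorem. ∎

## C Proof for Section 3: Magnitude Pruning

**Proof of Theorem 3.** For claim 2, use the independent gates of B.5. The expected number of paths whose mask entries and gates all equal 1 is $n^{L+1}(k/2n)^L=n(k/2)^L$. If there is no such path, then $Z_L=0$.

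For claim 1, note that $t_n\to\infty$ and that, given $|G|>t_n$, the ratio $|G|/t_n$ tends to 1 in every $L^r$. So $\omega_n$ converges to a uniform sign, with all its moments, and $k_{2,n}=2\mathbb E\omega_n^4\to2<k$. We apply the proof of case 1 of Theorem 1 with $p=3/2$, using the objects $W_n,w_n,\eta_n,\rho_n$ built from $\omega_n$.

The constants in that proof are uniform for large $n$, for the following reasons.

- By log-convexity, $\rho_n(3/2)\le(k_{2,n}/k)^{1/2}$ stays bounded away from 1.
- The moments $\mathbb E\omega_n^4$ and $\mathbb EW_n^2=k/(k-k_{2,n})$ are bounded.
- The quantity $w_n(1)\ge1-\mathbb Ee^{-W_n}$ is bounded below, by the Paley–Zygmund inequality.

The only remaining step is the limit of $nD$ in Appendix Lemma 4. By (13), it suffices that $\eta_n^2$ is uniformly integrable and that $\mathbb E\eta_n^2$ converges.

Any subsequential limit $W_\infty$ of $W_n$ has mean 1 and finite second moment, and it satisfies (4) with $\xi=2b$. Taking second moments in (4) gives $\mathbb EW_\infty^2=k/(k-2)=\lim\mathbb EW_n^2$. Hence $W_n^2$ is uniformly integrable, and so is $\eta_n^2=4bG^4W_n^2$. The proof of Theorem 1 now gives the log-normal limit with
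$$
\beta=\lim_n\mathbb E\eta_n^2-1=\frac{6k}{k-2}-1=\frac{5k+2}{k-2}. \qquad∎
$$
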